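# Sharp Conditions for Global Convergence of the Gauss–Newton Method with Norm Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gauss–Newton method for nonlinear least squares problems with a norm constraint is a local method, and without a good starting point one usually adds a line search or a trust region. In this paper we ask when the norm constraint alone is enough. Let the derivative of the residual $F$ have Lipschitz constant $L$ on the admissible ball in a Hilbert space, let $x_*$ be a Kuhn–Tucker point with multiplier $\mu_*>0$, and put $\beta=L\|F(x_*)\|/\mu_*$. We show that full steps converge q-linearly from every admissible starting point if $\beta\le 1/3$, and that half steps do so if $\beta<1/2$. Both constants are sharp, whereas for the Tikhonov form of the method no positive constant suffices. Neither a lower bound on $F'$ nor a tangential cone condition is needed. The strict inequalities are inherited by all smaller radii and by all sufficiently accurate discretizations with the same Lipschitz bound. If $\beta\le1/3$ and the multipliers along the iteration are positive, the mesh independence principle holds however far the starting point is from the solution. A version for zero residuals is applied to a two point boundary value problem.

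## 1 Introduction

We study the Gauss–Newton method for the problem

$$\min_{\|x\|\le R}\ \|F(x)\|^2, \tag{1.1}$$

where $F$ acts between real Hilbert spaces $X$ and $Y$. In parameter identification the constraint serves as a regularization [4], [11]. We write $B_R$ for the closed ball of radius $R>0$ about the origin. A point $x\in B_R$ is a Kuhn–Tucker point with multiplier $\mu$ if

$$F'(x)^*F(x)+\mu x=0,\qquad \mu\ge0,\qquad \mu(R-\|x\|)=0. \tag{1.2}$$

**Algorithm**

(0) Choose $x_0\in B_R$ and a step length $\lambda\in(0,1]$. Put $\ell=0$.

(1) Compute a solution $\hat x_\ell$, with multiplier $\mu_{\ell+1}$, of

$$\min_{\|x\|\le R}\ \|F(x_\ell)+F'(x_\ell)(x-x_\ell)\|^2. \tag{1.3}$$

(2) Put $x_{\ell+1}=x_\ell+\lambda(\hat x_\ell-x_\ell)$, increase $\ell$ by one and return to (1).

We speak of full steps if $\lambda=1$ and of half steps if $\lambda=1/2$. The convex problem (1.3) always has a solution. There may be several, and our convergence results hold for every choice.

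Heinkenschloss [4] proved that full steps converge locally to a solution $x_*$, and are mesh independent in the sense of [1], if

$$\sigma<\gamma_*+\mu_*. \tag{1.4}$$

Here $\mu_*$ is the multiplier at $x_*$ and $\gamma_*$ is a lower bound for $F'(x_*)^*F'(x_*)$. For convergence of the iterates one may take $\sigma=L\|F(x_*)\|$, where $L$ is a Lipschitz constant of $F'$. In ill-posed problems $\gamma_*=0$. The radius of convergence obtained in [4] is then at most $\mu_*/(L\sup\|F'\|)$, so it vanishes as the regularization is removed. For other starting points, [4] suggests a line search or a trust region, which means a second norm constraint.

But (1.3) already looks like a trust region subproblem, except that its ball never moves. When is this fixed ball sufficient for global convergence? We shall see that the answer depends on a single number.

**Assumptions**

(A1) $F$ is Fréchet differentiable on a neighborhood of $B_R$ and weakly sequentially continuous on $B_R$. For some $L>0$ we have $\|F'(x)-F'(y)\|\le L\|x-y\|$ for all $x,y\in B_R$.

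(A2) There are $x_*$ with $\|x_*\|=R$, $w\in Y$ and $\mu_*\ge0$ such that
$$F'(x_*)^*w=x_*,\qquad F(x_*)=-\mu_*w.$$

Weak continuity is used only for the existence of minimizers. We define

$$\beta:=L\|w\|.$$

Every Kuhn–Tucker point with $\mu_*>0$ satisfies (A2), and then $\beta=L\|F(x_*)\|/\mu_*$. Thus $\beta<1$ implies the local condition (1.4). For $\mu_*=0$, (A2) is the source condition of Engl, Kunisch and Neubauer [3], imposed on a zero of $F$ whose norm is $R$.

Under (A1) and (A2) we prove the following.

- If $\beta<1/3$, every full step from every point of $B_R$ reduces the error at least by the factor $\beta+\sqrt{\beta^2+\beta}$. If $\mu_*>0$, convergence also holds for $\beta=1/3$. The factor is best possible, and for every $\beta>1/3$ there is a problem with an attracting cycle.
- If $\beta<1/2$, half steps converge from every point of $B_R$. For every $\beta>1/2$ there is a problem with a second local minimizer, which attracts the iterates whatever the step length.
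- If the constraint is replaced by the penalty $\mu_*\|x\|^2$, no positive value of $\beta$ guarantees global convergence.

For the discretization let $X_M\subset X$ be a closed subspace with orthogonal projection $P_M$, and let $F_N$ approximate $F$. We allow a smaller radius $0<\tilde R\le R$ and consider

$$\min_{x\in X_M,\ \|x\|\le\tilde R}\ \|F_N(x)\|^2. \tag{1.5}$$

With $J(x):=F_N'(x)P_M$, our assumptions correspond to those in [4]:

(A3) $F_N$ satisfies (A1) with the same $L$.

(A4) $\|F(x)-F_N(x)\|\le\rho$ and $\|F'(x)-J(x)\|\le\rho$ for all $x\in B_R$.

The number $\rho=\rho_{MN}$ also accounts for errors in the data. We show that the conditions $\beta<1/3$ and $\beta<1/2$ pass from (1.1) to (1.5) when $R^2-\tilde R^2$ exceeds an explicit multiple of $\rho$. For $\mu_*>0$ it suffices that $\rho$ is small. The resulting convergence factors depend neither on the mesh nor on the radius. If $\mu_*>0$, $\beta\le1/3$ and the multipliers $\mu_\ell$ are positive, we also obtain the uniform estimates for the iterates and the equality of iteration counts of [4], without a restriction on the initial error.

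The closest work since [4] is that of Kaltenbacher and Previatti de Souza [7], continued in [6]. They study (1.3) in Banach spaces for attainable data and prove that the residual decreases linearly to the noise level. They assume the tangential cone condition

$$\|F(y)-F(x)-F'(x)(y-x)\|\le c\,\|F(y)-F(x)\|$$

with $c<1/3$. That constant measures a different quantity. For example, $F(x)=(x^{(1)}-1,\ \varepsilon (x^{(2)})^2)$ on the unit disk has $\beta=2\varepsilon$ but satisfies no cone condition. The theory of the proximal Gauss–Newton method [10] is local and needs a derivative that is bounded below. The iteratively regularized Gauss–Newton method has been analyzed for sufficiently small $L\|w\|$, with a prescribed sequence of penalty parameters [5]. Kokurin [8] shows under a Hölder stability estimate that the stationary points of the residual functional which are not too far from the solution cluster around it.

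Two of our ingredients are known. The identity (2.1) below underlies the convergence rates in [3]. The use of the curvature of the admissible set is familiar from the conditional gradient method, whose full step version converges globally if the gradient is large compared with its Lipschitz constant [2]. For (1.1) that constant contains $\|F'\|^2$, which does not enter $\beta$.

Section 2 contains the convergence theorems and Section 3 the results on discretizations. In Section 4 we prove sharpness and treat a boundary value problem.

## 2 Global Convergence

Throughout this section (A1) and (A2) are assumed. For $x\in B_R$, (A2) gives

$$\|x-x_*\|^2+R^2-\|x\|^2=-2\langle x_*,x-x_*\rangle=-2\langle w,F'(x_*)(x-x_*)\rangle. \tag{2.1}$$

So on the ball one component of the linearized residual controls the square of the error. The error of linearization is quadratic as well. The two can therefore be compared at any distance from $x_*$.

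Let $x\in B_R$, and let $\hat x$ be any solution of (1.3) with $x_\ell=x$. We abbreviate

$$d=x-x_*,\qquad \hat d=\hat x-x_*,\qquad E=F'(x)-F'(x_*),$$
$$r=F(x)-F(x_*)-F'(x)d,\qquad v=F'(x)\hat d,\qquad p=-\langle w,v\rangle.$$

By (A1), $\|E\|\le L\|d\|$ and $\|r\|\le L\|d\|^2/2$.

**Lemma 2.1** *We have*

$$\|\hat d\|^2\le 2p+2\langle w,E\hat d\rangle, \tag{2.2}$$
$$\|v\|^2+\langle r,v\rangle+\mu_*p\le0. \tag{2.3}$$

**Proof:** Apply (2.1) to $\hat x$ and insert $F'(x_*)\hat d=v-E\hat d$. This gives (2.2). The linearized residual at $\hat x$ is

$$y=F(x)+F'(x)(\hat x-x)=-\mu_*w+r+v.$$

Optimality of $\hat x$ means that $\langle y,F'(x)(\hat x-z)\rangle\le0$ for all $z\in B_R$. The choice $z=x_*$ gives (2.3). □

**Theorem 2.2** *Let $\lambda=1$.*

*(i) For every $x_\ell\in B_R$,*

$$\|x_{\ell+1}-x_*\|\le\omega(\beta)\,\|x_\ell-x_*\|,\qquad \omega(\beta):=\beta+\sqrt{\beta^2+\beta}. \tag{2.4}$$

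*We have $\omega(\beta)<1$ exactly if $\beta<1/3$.*

*(ii) Let $\mu_*>0$ and $\beta<1/2$. The iterates converge q-linearly to $x_*$ for every $x_0\in B_R$ with $\|x_0-x_*\|<r_*$, where*

$$r_*^2=\begin{cases}\infty, & \beta\le 1/3,\\[1ex] \dfrac{2\|F(x_*)\|^2}{(3\beta-1)\mu_*}, & 1/3<\beta\le2/5,\\[2ex] \dfrac{8(1-2\beta)\mu_*}{L^2}, & 2/5<\beta<1/2.\end{cases}$$

**Proof:** Put $\bar r=L\|d\|^2/2$. Suppose that $p\le\theta\|w\|\bar r$ for some $\theta\ge0$. Then (2.2) yields

$$\|\hat d\|^2\le\theta\beta\|d\|^2+2\beta\|d\|\,\|\hat d\|,$$

and hence

$$\|\hat d\|\le\big(\beta+\sqrt{\beta^2+\theta\beta}\,\big)\|d\|. \tag{2.5}$$

The factor is less than one exactly if $(2+\theta)\beta<1$. It remains to find $\theta$, and for this we may assume $p>0$.

(i) By (2.3), $\|v\|\le\|r\|\le\bar r$. Thus $p\le\|w\|\bar r$, and we can take $\theta=1$.

(ii) Let $a=\|F(x_*)\|=\mu_*\|w\|>0$, $s=p/\|w\|$ and $t=\bar r/a$. Then $s\le\|v\|$, and (2.3) gives

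$$as\le\|v\|(\bar r-\|v\|).$$

The right hand side is at most $\bar r^2/4$, so $s\le\bar r\,t/4$.

If $t\ge2$, we claim that $s\le\bar r-a$. This is clear if $\|v\|\le\bar r-a$. Otherwise $\|v\|>\bar r-a\ge\bar r/2$. Since $\xi(\bar r-\xi)$ decreases for $\xi\ge\bar r/2$, we get $as\le(\bar r-a)a$, which proves the claim.

Therefore (2.5) holds with

$$\theta(t)=t/4\quad(t\le2),\qquad \theta(t)=1-1/t\quad(t\ge2).$$

This function is increasing. If the factor in (2.5) is less than one at $x_0$, it consequently bounds the factors of all later steps.

We need $\theta(t)<(1-2\beta)/\beta$. For $\beta\le1/3$ this always holds. For $1/3<\beta\le2/5$ it means $t<\beta/(3\beta-1)$, and for $2/5<\beta<1/2$ it means $t<4(1-2\beta)/\beta$. Inserting $t=L\|d\|^2/(2a)$ and $\beta=La/\mu_*$ gives the stated radii. □

The examples in Section 4 show that full steps can fail for $\beta>1/3$ by overshooting. Halving the step prevents this. The proof uses that $r$ and $E$ arise from the same variation of $F'$, so that they can be estimated together.

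**Theorem 2.3** *Let $\lambda=1/2$. For every $x_\ell\in B_R$,*

$$\|x_{\ell+1}-x_*\|\le\omega_{1/2}(\beta)\,\|x_\ell-x_*\|,\qquad \omega_{1/2}(\beta):=\sqrt{\frac{3+4\beta+12\beta^2}{8}}. \tag{2.6}$$

*We have $\omega_{1/2}(\beta)<1$ exactly if $\beta<1/2$. In this case $x_*$ is the only Kuhn–Tucker point of (1.1), and hence its only minimizer.*

**Proof:** If $p>0$, then (2.3) gives $\|v+r/2\|\le\|r\|/2$. Hence

$$2p=-2\langle w,v+r/2\rangle+\langle w,r\rangle\le\|w\|\,\|r\|+\langle w,r\rangle .$$

The last expression is nonnegative, so it bounds $2p$ also if $p\le0$. With (2.2) we obtain

$$\|\hat d\|^2\le\|w\|\big(\|r\|+\|r+2E\hat d\|\big).$$

Let $E_t=F'(x_*+td)-F'(x_*)$. Then $r=-\int_0^1(E-E_t)d\,dt$, and so

$$r+2E\hat d=\int_0^1\big[(E-E_t)(2\hat d-d)+2E_t\hat d\,\big]\,dt.$$

Since $\|E-E_t\|\le(1-t)L\|d\|$ and $\|E_t\|\le tL\|d\|$, it follows that

$$\|\hat d\|^2\le\beta\|d\|\Big(\tfrac12\|d\|+\|\hat d-\tfrac12d\|+\|\hat d\|\Big).$$

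If $d=0$, then $\hat d=0$. Otherwise put $a=\|\hat d\|/\|d\|$ and $b=\|\hat d-d/2\|/\|d\|$, so that $4a^2\le2\beta+4\beta a+4\beta b$. Expanding the norms, we find

$$\begin{aligned}
\frac{\|d+\hat d\|^2}{\|d\|^2}&=\frac32+3a^2-2b^2\\
&\le\frac32+2\beta+(4\beta a-a^2)+(4\beta b-2b^2)\\
&\le\frac32+2\beta+6\beta^2 .
\end{aligned}$$

As $x_{\ell+1}-x_*=(d+\hat d)/2$, this is (2.6). Moreover $8(\omega_{1/2}^2-1)=(2\beta-1)(6\beta+5)$.

A Kuhn–Tucker point $x$ solves the subproblem (1.3) formed at $x$. For $\beta<1/2$, (2.6) with $\hat x=x$ forces $x=x_*$. □

**Remarks**

(1) A step of length $\lambda<1/2$ leads to a convex combination of $x_\ell$ and the result of the half step. It reduces the error by the factor $1-2\lambda(1-\omega_{1/2}(\beta))$. So all step lengths $\lambda\le1/2$ converge globally if $\beta<1/2$.

(2) The estimates (2.4)–(2.6) remain true if the admissible set is $B_R\cap C$, where $C$ is closed and convex and contains $x_*$. The first equation in (A2) may then be weakened to $\langle F'(x_*)^*w-x_*,x-x_*\rangle\le0$ for $x\in C$, since this still gives (2.2). Pointwise bounds on a coefficient are covered in this way.

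(3) Sometimes $\beta$ can be bounded at the center of the ball. Suppose that $\|F'(0)^*y\|\ge c_0\|y\|$ for all $y\in Y$, and that $4LR\le c_0$. If $F$ has no zero in $B_R$, a minimizer has $\mu_*>0$ and $\|w\|\le R/(c_0-LR)$. Thus $\beta\le1/3$, and full steps converge globally. In this setting Polyak [9] proved that $F(B_R)$ is convex for $2LR<c_0$.

## 3 Mesh Independence

Problem (1.5) is of the form (1.1) in the space $X_M$. Its Kuhn–Tucker equation is

$$J(\tilde x)^*F_N(\tilde x)+\tilde\mu\tilde x=0.$$

To apply Section 2 we must bound the quotient $L\|F_N(\tilde x)\|/\tilde\mu$. A continuity argument is not enough, because numerator and denominator may both be arbitrarily small.

**Lemma 3.1** *Let (A1)–(A4) hold with $\beta<1/2$, and put $c_R=2+2R$. For every Kuhn–Tucker pair $(\tilde x,\tilde\mu)$ of (1.5) there is a number $m$ with*

$$2\|w\|\,m\ge R^2-\tilde R^2+(1-2\beta)\|\tilde x-x_*\|^2 \tag{3.1}$$

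*and with the following property. If $m>c_R\rho$, then $\tilde\mu>0$ and*

$$\frac{L\|F_N(\tilde x)\|}{\tilde\mu}\le\frac{\beta}{1-c_R\rho/m}. \tag{3.2}$$

**Proof:** Write $W=\|w\|$, $g=F_N(\tilde x)$, $e=\tilde x-x_*$, and

$$b=\tfrac12\|e\|^2,\qquad D=\tfrac12(R^2-\|\tilde x\|^2),\qquad s=\|g\|-\|F(x_*)\|,\qquad m=s+\rho-Lb.$$

By (2.1), Taylor's formula and $\langle w,F(x_*)\rangle=-W\|F(x_*)\|$,

$$D+b\le-\langle w,F(\tilde x)-F(x_*)\rangle+\beta b\le W(s+\rho)+\beta b=Wm+2\beta b. \tag{3.3}$$

This proves (3.1). It also shows that $D-b\le Wm$.

Next we multiply the Kuhn–Tucker equation by $e$. Since $\langle\tilde x,e\rangle=b-D$, we obtain

$$\langle g,J(\tilde x)e\rangle=\tilde\mu(D-b)\le\tilde\mu Wm.$$

By (A1), (A4) and $\|e\|\le2R$, the vector $J(\tilde x)e$ differs from $g-F(x_*)$ by at most $Lb+(1+2R)\rho$ in norm. Therefore

$$\|g\|\,(m-c_R\rho)=\|g\|\big(s-Lb-(1+2R)\rho\big)\le\tilde\mu Wm.$$

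If $m>c_R\rho$, then $s>0$ and hence $g\ne0$. The last inequality now gives $\tilde\mu>0$ and (3.2). □

**Theorem 3.2** *Let (A1)–(A4) hold, let $\beta<\beta'<1/2$, and let $\tilde R<R$ satisfy*

$$R^2-\tilde R^2\ge K\rho,\qquad K:=\frac{4(1+R)\|w\|\beta'}{\beta'-\beta}. \tag{3.4}$$

*Then (1.5) has exactly one Kuhn–Tucker point $\tilde x$. Its multiplier is positive, and $L\|F_N(\tilde x)\|/\tilde\mu\le\beta'$. From every admissible starting point, half steps converge to $\tilde x$ with factor at most $\omega_{1/2}(\beta')$. If $\beta'<1/3$, full steps converge with factor at most $\omega(\beta')$.*

*If $\mu_*>0$, there is $\rho_0>0$ such that these conclusions hold for all $\tilde R\in(0,R]$ whenever $\rho\le\rho_0$.*

**Proof:** Problem (1.5) has a minimizer $\tilde x$, which is a Kuhn–Tucker point. Let $m$ be as in Lemma 3.1, and put $m_0=c_R\rho\beta'/(\beta'-\beta)$.

*Case 1: $m\ge m_0$ and $m>0$.* Then $m>c_R\rho$, and (3.2) bounds the quotient by $\beta'$. By (3.1), this case occurs whenever $\tilde R<R$ and (3.4) holds.

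*Case 2: $m\le m_0$ and $\mu_*>0$.* Now (3.1) gives $\|\tilde x-x_*\|=O(\sqrt\rho)$, uniformly in $\tilde R$. It follows that

$$F_N(\tilde x)=F(x_*)+O(\sqrt\rho),\qquad \tilde\mu\tilde x=-J(\tilde x)^*F_N(\tilde x)=\mu_*x_*+O(\sqrt\rho).$$

Hence $\tilde\mu$ tends to $\mu_*$ and the quotient tends to $\beta$ as $\rho\to0$. For small $\rho$ the quotient is at most $\beta'$.

In both cases (1.5) satisfies (A2) at $\tilde x$, with $w$ replaced by $-F_N(\tilde x)/\tilde\mu$. Theorems 2.2 and 2.3 complete the proof. □

**Remarks**

(1) For $\beta'<1/3$, at most $\lceil\log(2R/\mathrm{TOL})/\log(1/\omega(\beta'))\rceil$ full steps reduce the error below $\mathrm{TOL}<2R$. This bound is the same for all starting points and for all meshes and radii covered by the theorem, even as $\tilde\mu\to0$.

(2) Take $X_M=X$, $F_N=F$ and $\rho=0$. Lemma 3.1 then says that, as long as $\beta<1/2$, reducing the radius never increases $\beta$.

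We turn to the comparison of the individual iterates. Let $\lambda=1$ and $\tilde R=R$, and denote the iterates and multipliers for (1.5) by $x_\ell^{MN}$ and $\mu_\ell^{MN}$. We first estimate one step.

**Lemma 3.3** *Let (A1), (A3) and (A4) hold. Let $\hat x$ solve (1.3) at $x\in B_R$, with multiplier $\nu>0$ and linearized residual $y$. Let $\hat x'$ solve the discretized subproblem at $x'\in B_R\cap X_M$. Put*

$$\eta=\|x-x'\|,\qquad \zeta=L\eta\big(\eta/2+\|\hat x-x\|\big)+(1+2R)\rho.$$

*Then*

$$\|\hat x-\hat x'\|\le\frac{2\|y\|}{\nu}(L\eta+\rho)+\frac{\zeta}{\sqrt{2\nu}}. \tag{3.5}$$

**Proof:** Let $\nu'$ and $y'$ be the multiplier and the linearized residual of the discretized subproblem. Write $J=J(x')$ and $\Delta=\hat x-\hat x'$. We have

$$F'(x)^*y=-\nu\hat x,\qquad J^*y'=-\nu'\hat x'.$$

Since $\|\hat x\|=R\ge\|\hat x'\|$, we have $\langle\hat x,\Delta\rangle\ge\|\Delta\|^2/2$. In the same way $\nu'\langle\hat x',\Delta\rangle\le0$. Thus

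$$\frac\nu2\|\Delta\|^2\le\langle\nu\hat x-\nu'\hat x',\Delta\rangle=\langle y,(J-F'(x))\Delta\rangle-\langle y-y',J\Delta\rangle. \tag{3.6}$$

Write $y-y'=J\Delta+z$, where $z=y-F_N(x')-J(\hat x-x')$. Up to an error of norm at most $(1+2R)\rho$, the vector $z$ equals

$$F(x)-F(x')-F'(x')(x-x')+\big(F'(x)-F'(x')\big)(\hat x-x).$$

Hence $\|z\|\le\zeta$ and $-\langle J\Delta+z,J\Delta\rangle\le\zeta^2/4$. Now (3.6) gives

$$\frac\nu2\|\Delta\|^2\le\|y\|(L\eta+\rho)\|\Delta\|+\frac{\zeta^2}{4},$$

which implies (3.5). □

**Theorem 3.4** *Let (A1) and (A2) hold with $\mu_*>0$ and $\beta\le1/3$. Let $x_0$ be any point of $B_R$ for which the multipliers $\mu_\ell$, $\ell\ge1$, of the full step method are positive. Then there are $c,\epsilon_0>0$ with the following property. For every discretization satisfying (A3) and (A4), and every $x_0^{MN}\in B_R\cap X_M$ with*

$$\epsilon:=\rho+\|x_0-x_0^{MN}\|\le\epsilon_0,$$

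*we have*

$$\|x_\ell-x_\ell^{MN}\|+|\mu_\ell-\mu_\ell^{MN}|\le c\,\epsilon\qquad\text{for all }\ell\ge1. \tag{3.7}$$

**Proof:** By Theorem 2.2, $x_\ell\to x_*$. The linearized residuals $y_\ell=F(x_\ell)+F'(x_\ell)(x_{\ell+1}-x_\ell)$ therefore tend to $F(x_*)$. From $\mu_{\ell+1}x_{\ell+1}=-F'(x_\ell)^*y_\ell$ we get $\mu_\ell\to\mu_*$. In particular $\inf_\ell\mu_\ell>0$.

Let $\eta_\ell=\|x_\ell-x_\ell^{MN}\|$. Lemma 3.3 gives

$$\eta_{\ell+1}\le k_\ell\eta_\ell+c_1\eta_\ell^2+c_2\rho,\qquad k_\ell=\frac{2L\|y_\ell\|}{\mu_{\ell+1}}+\frac{L\|x_{\ell+1}-x_\ell\|}{\sqrt{2\mu_{\ell+1}}},$$

where $c_1$ and $c_2$ depend neither on $\ell$ nor on the discretization. Since $k_\ell\to2\beta\le2/3$, there is $\ell_0$ with $k_\ell\le3/4$ for $\ell\ge\ell_0$.

As $\eta_\ell\le2R$, the recursion yields a constant $c_3\ge8c_2$ with $\eta_\ell\le c_3\epsilon$ for $\ell\le\ell_0$. Choose $\epsilon_0\le1$ with $c_1c_3\epsilon_0\le1/8$. If $\ell\ge\ell_0$ and $\eta_\ell\le c_3\epsilon$, then

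$$\eta_{\ell+1}\le\big(\tfrac34+\tfrac18+\tfrac18\big)c_3\epsilon.$$

By induction $\eta_\ell\le c_3\epsilon$ for all $\ell$.

For the multipliers we use the notation of Lemma 3.3. By complementarity,

$$\nu R^2=-\langle y,F'(x)\hat x\rangle,\qquad \nu'R^2=-\langle y',J\hat x'\rangle. \tag{3.8}$$

All factors on the right are uniformly bounded, and corresponding factors differ by $O(\epsilon)$. This proves (3.7). □

As in [4], let $t_\ell=\|F'(x_\ell)^*F(x_\ell)+\mu_\ell x_\ell\|$, and let $\ell(\mathrm{TOL})$ be the first $\ell\ge1$ with $t_\ell<\mathrm{TOL}$. Define $t_\ell^{MN}$ and $\ell^{MN}(\mathrm{TOL})$ in the same way for (1.5).

**Corollary 3.5** *Under the assumptions of Theorem 3.4, let $\mathrm{TOL}>0$ be different from all $t_\ell$. Then $\ell^{MN}(\mathrm{TOL})=\ell(\mathrm{TOL})$ for all sufficiently small $\epsilon$.*

**Proof:** We have $t_\ell\to0$, so $\ell(\mathrm{TOL})$ is finite. By (3.7) and (A4), $|t_\ell-t_\ell^{MN}|=O(\epsilon)$. For small $\epsilon$, the finitely many comparisons with TOL up to the index $\ell(\mathrm{TOL})$ therefore have the same outcome in both iterations. □

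Some hypothesis like $\mu_\ell>0$ is needed, since otherwise the subproblems may have several solutions. It can be avoided if a positive lower bound for $\mu_*$ is known.

**Corollary 3.6** *Let (A1) and (A2) hold with $\beta<1/3$, and let $0<\alpha^2\le\mu_*$. Add $\alpha^2\|x\|^2$ to the objective of (1.3) and of its discretization, and add $\alpha^2$ to the multipliers. Then (2.4) and the conclusions of Theorem 3.4 and Corollary 3.5 hold for every $x_0\in B_R$.*

**Proof:** The optimality condition tested with $x_*$ now reads $\langle y,v\rangle+\alpha^2\langle\hat x,\hat d\rangle\le0$. Since $\langle x_*,\hat d\rangle=-p-\langle w,E\hat d\rangle$, this is

$$\|v\|^2+\langle r,v\rangle+(\mu_*-\alpha^2)p+\alpha^2\big(\|\hat d\|^2-\langle w,E\hat d\rangle\big)\le0.$$

If $\|\hat d\|\le\beta\|d\|$, then (2.4) holds. Otherwise the last term is positive, so $p>0$ again implies $\|v\|\le\|r\|$. Then (2.4) follows as before.

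In Lemma 3.3 we now have $\nu,\nu'\ge\alpha^2$. The inequality in (3.6) persists, because

$$\langle\nu\hat x-\nu'\hat x',\Delta\rangle=\alpha^2\|\Delta\|^2+(\nu-\alpha^2)\langle\hat x,\Delta\rangle-(\nu'-\alpha^2)\langle\hat x',\Delta\rangle\ge\frac\nu2\|\Delta\|^2.$$

The right hand sides in (3.8) gain the terms $\alpha^2(R^2-\|\hat x\|^2)$ and $\alpha^2(R^2-\|\hat x'\|^2)$, which differ by $O(\epsilon)$. The rest of the proofs is unchanged. □

## 4 Examples

We first show that the constants in Section 2 cannot be improved.

**Theorem 4.1** *Among the problems that satisfy (A1) and (A2) with $\mu_*>0$ and a given value of $\beta$, there are smooth ones, in dimension at most two, with the following behavior.*

*(i) If $\beta>1/3$, the full step method has an attracting cycle of period two. The distance of the cycle from $x_*$, divided by $\big(2\|F(x_*)\|^2/((3\beta-1)\mu_*)\big)^{1/2}$, can be made arbitrarily close to one.*

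*(ii) If $\beta<1/3$ and $n\ge1$ is given, the quotient $\|x_n-x_*\|/\|x_0-x_*\|$ for full steps comes arbitrarily close to $\omega(\beta)^n$.*

*(iii) If $\beta\ge1/2$, there is a second Kuhn–Tucker point. For $\beta>1/2$ it is a strict local minimizer and attracts the iterates for every $\lambda\in(0,1]$.*

*(iv) For any $\beta>0$, the point $x_*$ is the unique global minimizer of $\|F(x)\|^2+\mu_*\|x\|^2$, but the unconstrained Gauss–Newton method for this functional fails to converge to $x_*$ from some $x_0\in B_R$. The problem can be chosen so that $\|x_0-x_*\|/R$ is arbitrarily small.*

**Proof:** In all cases $R=\|w\|=1$ and $L=\beta$. In the plane we write $x=(1+s,t)$ and take $x_*=w=(1,0)$.

For (i) and (ii) let

$$F(x)=\big(s-\tfrac b2t^2-\mu,\ \ \varepsilon\phi(t)\big), \tag{4.1}$$

where $0<b<\beta$, $\mu>0$, and $\phi$ is smooth and odd with $\phi'>0$. Then (A2) holds with $\mu_*=\mu$. Once $b$ and $\phi$ are fixed, we choose $\varepsilon>0$ so small that (A1) holds with $L=\beta$.

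The Jacobian is invertible everywhere. The linearization at $x$ vanishes at

$$t_+=t-\phi(t)/\phi'(t),\qquad s_+=\mu-\tfrac b2t^2+b\,t\,t_+.$$

If this point is admissible, it is the unique solution of (1.3). When $t_+=-kt$, it lies in the interior of the ball exactly if

$$2\mu+s_+^2<\big(b(2k+1)-k^2\big)t^2. \tag{4.2}$$

(i) Take $b>1/3$ and $\phi(t)=\Phi(t/\tau)$, where $\Phi(u)=23u-10u^3+3u^5$. Then

$$\Phi'(u)=8+15(u^2-1)^2>0,\qquad \Phi(1)=2\Phi'(1),\qquad \Phi''(1)=0.$$

So the map $t\mapsto t_+$ exchanges $\tau$ and $-\tau$, and its derivative vanishes at both points. Fix $\delta\in(0,1)$ and put $2\mu=(1-\delta)(3b-1)\tau^2$. At $t=\pm\tau$ we have $k=1$ and $s_+=O(\tau^2)$, so (4.2) holds for small $\tau$.

The two points $(1+\mu-\frac32b\tau^2,\ \pm\tau)$ therefore form a cycle in the interior of the ball. It is attracting, because nearby the next iterate depends only on $t$. Its squared distance from $x_*$ is

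$$\frac{2\mu}{(1-\delta)(3b-1)}\big(1+O(\tau^2)\big).$$

Taking $b$ close to $\beta$ and $\delta,\tau$ small gives the assertion.

(ii) Let $0<k<\omega(\beta)$. As $\omega(\beta)$ is the positive root of $k^2=\beta(2k+1)$, we can choose $b<\beta$ with $k^2<b(2k+1)$. Choose $\phi$ with $\phi(t)=t^{1/(1+k)}$ on $[k^n\tau,\tau]$. Then $t_+=-kt$ for $k^n\tau\le|t|\le\tau$. If first $\tau$ and then $\mu$ is taken small, (4.2) holds for all these $t$. Starting at $x_0=(1-\tau^2,\tau)$ we get

$$\|x_n-x_*\|\ge k^n\tau=\frac{k^n}{\sqrt{1+\tau^2}}\,\|x_0-x_*\|.$$

Now take $k$ close to $\omega(\beta)$ and $\tau$ small.

(iii) On the real line let $x_*=w=1$ and

$$F(x)=(x-1)+\tfrac\beta2(x-1)^2-\mu,\qquad \mu>2\beta.$$

Then $F(-1)<0$ and $F'(-1)=1-2\beta\le0$, so $-1$ is a Kuhn–Tucker point. If $\beta>1/2$, the derivative of $F^2$ at $-1$ is positive. So is the derivative at $-1$ of the convex objective in (1.3), for all $x_\ell$ near $-1$. For these $x_\ell$ we have $\hat x_\ell=-1$.

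(iv) Let $F(x)=(s-\mu,\ \psi(t))$ with $\psi(t)=\frac\beta2t(t-\tau)$ and $0<\tau<1$. Then (A1) and (A2) hold with $\mu_*=\mu$. The penalized functional is

$$\big[(s-\mu)^2+\mu(1+s)^2\big]+\big[\psi(t)^2+\mu t^2\big],$$

and its only global minimizer is $s=t=0$. The Gauss–Newton step in the second variable is

$$t_+=t-\frac{\psi(t)\psi'(t)+\mu t}{\psi'(t)^2+\mu}.$$

For $\mu=0$ this is Newton's method for $\psi$. It maps a small closed interval $I\subset(\tau/2,\infty)$ around the simple zero $\tau$ into the interior of $I$. The same is then true for small $\mu>0$. Hence the iterates starting at $x_0=(1-\tau^2,\tau)\in B_1$ keep their second coordinate in $I$. □

By (i), the radius in Theorem 2.2 is optimal for $\beta\le2/5$. We have not determined the optimal radius for $2/5<\beta<1/2$, nor the threshold for step lengths between $1/2$ and $1$.

The contrast between (iv) and Corollary 3.6 isolates the role of the constraint. For $\alpha^2=\mu_*$, that corollary treats the penalized functional of (iv) with the constraint $\|x\|\le\|x_*\|$ added. This constraint does not change the minimizer, but for $\beta<1/3$ it makes the iteration globally convergent.

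We finish with the identification problem of [4]. Let $u(q)\in H_0^1(0,1)$ be the weak solution of $-(qu')'=f$, and denote the space variable by $\xi$. We take $X=H^1$ and $Y=H_0^1$, the latter with the norm $\|v'\|_{L^2}$. We center the ball at the prior guess $q\equiv1$, so that

$$F(x)=u(1+x)-z.$$

Since $\|h\|_\infty^2\le\coth(1)\|h\|_{H^1}^2$, all admissible coefficients satisfy $q\ge\gamma:=1-R\sqrt{\coth 1}$. We assume $\gamma>0$. The derivatives $\eta_i=F'(x)h_i$ and $\chi=F''(x)(h_1,h_2)$ are determined by

$$\int q\eta_i'v'=-\int h_iu'v',\qquad \int q\chi'v'=-\int(h_1\eta_2'+h_2\eta_1')v'\qquad\forall v\in H_0^1.$$

Testing the three equations with their own solutions gives

$$\|u\|_Y\le\frac{\|f\|_{H^{-1}}}{\gamma},\qquad \|\eta_i\|_Y\le\frac{\|h_i\|_\infty\|u\|_Y}{\gamma},\qquad \|\chi\|_Y\le\frac{2\|h_1\|_\infty\|h_2\|_\infty\|u\|_Y}{\gamma^2}.$$

Together with the compact embedding of $H^1$ into $C[0,1]$, this proves (A1) with

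$$L=2\coth(1)\,\|f\|_{H^{-1}}/\gamma^3.$$

The same estimates hold for Galerkin approximations, which gives (A3). For piecewise linear elements, (A4) holds with $\rho\to0$. This follows from the error estimates for $F_N$ and $F_N'$ in [4, Section 4], and from $\|I-P_M\|_{H^1\to C}\to0$.

Now let

$$z(\xi)=\sin\pi\xi,\qquad x_*(\xi)=\varepsilon\Big(1+\frac{\cos2\pi\xi}{1+4\pi^2}\Big),\qquad q_*=1+x_*,\qquad f=-(q_*z')',$$

and let $R=\|x_*\|_{H^1}$. Then $F(x_*)=0$. We have $x_*-x_*''=2\varepsilon(z')^2/\pi^2$ and $x_*'(0)=x_*'(1)=0$. Testing the equation for $F'(x_*)h$ with $v=z$ gives

$$\langle x_*,h\rangle_{H^1}=\frac{2\varepsilon}{\pi^2}\int h\,(z')^2=-\frac{2\varepsilon}{\pi^2}\,\langle f,F'(x_*)h\rangle_{H^{-1},H_0^1}.$$

Thus (A2) holds with $\mu_*=0$ and $\|w\|=2\varepsilon\|f\|_{H^{-1}}/\pi^2$. From $\|f\|_{H^{-1}}\le\pi\|q_*\|_\infty/\sqrt2$ we obtain

$$\beta\le2\varepsilon\coth(1)\,\|q_*\|_\infty^2/\gamma^3.$$

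For $\varepsilon=0.08$ we find $R<0.0805$, $\gamma>0.9077$ and $\|q_*\|_\infty<1.082$, so that $\beta<0.33$. Full steps therefore converge q-linearly in $H^1$ from every admissible coefficient. By Theorem 3.2 with $\beta'=0.33$, the discretized iterations converge globally with a common factor for all meshes and radii $\tilde R<R$ that satisfy (3.4). The local condition (1.4) fails in this example, since $\mu_*=0$ and $F'(x_*)$ is compact.

The choice of the center matters. If the ball is centered at $q=0$, as in the computations in [4], then $u(tq)=u(q)/t$ and (A2) give

$$\|(F'(tq_*)-F'(q_*))^*w\|=(t^{-2}-1)\|q_*\|,\qquad 0<t<1.$$

This forces $\beta\ge2$, so our theorems make no statement about those computations.
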